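# Maximum Utility Estimation for Almost Every Linear Cutoff: Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far Elliott and Lieli's $o_p(n^{-1/2})$ regret bound for the maximum utility estimator can be improved for a typical utility function. We consider rules $sign(\theta'x)$ in $k\ge3$ bounded covariates, i.i.d. data and an arbitrary conditional probability, under their condition $P(|\theta'X|\le\delta)\le M\delta^r$ with $0<r\le1$. Regret is averaged over a linear family of cutoff functions. If the family has fewer than $k$ parameters, two rules can tie on an open set of cutoffs, and no method of choosing a linear rule has worst case regret of smaller order than $n^{-1/2}$. If the cutoff has a free coefficient on every covariate, the maximum utility estimator attains $n^{-(1+r)/(2+r)}$, both on average and for almost every cutoff. This rate is optimal, and the lower bound holds simultaneously for all utility functions in a Lipschitz neighborhood of symmetric loss. The worst case dependence on $k$ is determined up to a logarithmic factor.

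## 1 Introduction

A single data set on a binary outcome usually serves many decision makers. Lenders who consult the same repayment records differ in what a default costs them, and in how that cost varies with the applicant. Each lends when the probability of repayment exceeds a cutoff, and each has a different cutoff function. A method can therefore be useful even if it learns slowly for a few exceptional users.

Elliott and Lieli (2010), henceforth EL, extend the maximum score method of Manski (1985) to such covariate dependent preferences. Their maximum utility (MU) estimator picks the rule in a possibly misspecified model that has the highest sample utility. They show that the maximized utility is asymptotically normal, and that the regret, the utility lost relative to the best rule in the model, is $o_p(n^{-1/2})$. Both results assume that the best rule is unique. EL argue informally that a tie would require a coincidence between the preferences and the data generating process (DGP).

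We ask when this argument is right, and how much can be gained from it. For linear rules with $k$ coefficients there are three findings.

First, $k-1$ free preference parameters are too few. For every linear family of bounded cutoffs of dimension below $k$, there is a DGP under which two rules tie on an open set of cutoffs. The normal limit fails on that set, and the minimax regret averaged over it is of order $n^{-1/2}$.

Second, $k$ parameters are enough, and they give much more than uniqueness. Let the cutoff have a free coefficient on each covariate. Then for almost every cutoff, utility falls away from its maximum at least as fast as in some correctly specified model. With i.i.d. data, and EL's bound $M\delta^r$ on the probability of lying within $\delta$ of a decision boundary, the regret of the MU estimator is $O(n^{-(1+r)/(2+r)})$. For bounded densities this is $n^{-2/3}$. The conditional probability need only be measurable.

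Third, for $k\ge3$ further parameters do not improve the rate. We construct DGPs that impose it on all Lipschitz utility functions near symmetric loss at once, whatever method is used to choose the linear rule.

The general guarantees available under misspecification are of order $(k/n)^{1/2}$, up to logarithms. See Su (2021) for the MU estimator and Kitagawa and Tetenov (2018) for treatment choice. The rate $n^{-(1+r)/(2+r)}$ is familiar from Tsybakov (2004), Massart and Nédélec (2006) and Kitagawa and Tetenov (2018), where it rests on a margin assumption about the unknown regression function and on a negligible approximation error. Kim and Pollard (1990) obtain cube root asymptotics by assuming a nonsingular second derivative at a unique optimum. Here the required growth condition is proved.

The closest precedent known to us is one dimensional. With increasing threshold rules and constant cutoffs, the MU estimates are the level sets of an isotonic regression, whose $n^{-2/3}$ risk bound survives misspecification (Chatterjee, Guntuboyina and Sen (2015)). Qualitative genericity results for optimization problems appear in Cox (2020) and Drusvyatskiy, Ioffe and Lewis (2016). The smoothed analysis of Chandrasekaran et al. (2024) perturbs the covariates seen by the benchmark rule and concerns computation.

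Several ideas in the proofs are borrowed. Proposition 1 adapts Ta-Shma's (2015) proof of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987), as presented by Faber and Harris (2016), and combines it with the identity behind Chow's (1961) theorem. Proposition 3(a) localizes with envelopes, as in Giné and Koltchinskii (2006). Proposition 3(b) averages a Gibbs covariance over an external field, a standard device in statistical mechanics (for example Chatterjee (2015)). The lower bounds use Assouad's method and, for a fixed DGP, randomization over scales in the manner of Antos and Lugosi (1998).

Section 2 sets up the problem and studies ties. Section 3 bounds the regret of the MU estimator, and Section 4 gives the matching lower bounds. Section 5 concludes. Proofs are in the Appendix.

## 2 The Decision Problem and the Genericity of Ties

The outcome is $Y\in\{-1,1\}$. The covariate vector $X\in\mathbb R^k$ may contain a constant, powers and interactions, and $p(x)=P(Y=1\mid X=x)$. As EL show, a utility function matters only through a weight $b(x)>0$ and a cutoff $c(x)\in(0,1)$. We consider the rules $a_\theta(x)=sign(\theta'x)$, $\theta\in\Theta$, with $sign(0)=-1$. Up to an increasing affine transformation, expected utility is

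$$S(\theta)=E\{b(X)[Y+1-2c(X)]a_\theta(X)\}=2E\{b(X)[p(X)-c(X)]a_\theta(X)\}.$$

Let $S^*=\sup_\Theta S$, and let $S_n$ be the sample analog of $S$ from $n$ i.i.d. observations. A *procedure* is a measurable, possibly randomized, choice of $\hat\theta_n\in\Theta$ as a function of the data and the utility function. Its regret is

$$R_n=S^*-E\,S(\hat\theta_n).$$

The MU estimator is any procedure that maximizes $S_n$.

### 2.1 Cutoffs with $k$ free coefficients

**Condition 1** *(Family of utility functions) The weight satisfies $0<b\le1$, and the cutoff is $c_\gamma(x)=c_0(x)-\gamma'x$ with $\gamma\in\Gamma$. The set $\Gamma\subset\mathbb R^k$ is compact and convex, has nonempty interior and contains $0$. For all $\gamma\in\Gamma$, $0<c_\gamma<1$ on the support of $X$.*

**Condition 2** *(Rules) $\Theta$ is a nonempty compact subset of $\Gamma$. For some $r\in(0,1]$ and $\tau>0$,*

$$P[\,b(X)|\theta'X|\le\delta\,]\le(\delta/\tau)^r\quad\text{for all }\theta\in\Theta,\ \delta>0.$$

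Rules are unchanged by positive rescaling of $\theta$, so $\Theta\subset\Gamma$ is only a normalization when $0$ is interior to $\Gamma$. The constant $\tau$ then reflects how widely the cutoffs vary. When $b$ is bounded away from zero, the inequality is EL's Condition 3(i) imposed on all of $\Theta$. Nothing is assumed about $p$.

Write $S_\gamma$ for the objective under $c_\gamma$, and define

$$D(\theta,\tilde\theta)=E\big[b(X)|\theta'X|\,1\{a_\theta(X)\ne a_{\tilde\theta}(X)\}\big].$$

For $0<t<1$, let $\Gamma_t$ be the set of $\gamma\in\Gamma$ for which some $\theta^*\in\Theta$ satisfies

$$S_\gamma(\theta^*)-S_\gamma(\theta)\ge4t\,D(\theta^*,\theta)\quad\text{for all }\theta\in\Theta.\tag{1}$$

The right side is exactly the regret that $\theta$ would incur in the correctly specified model $p(x)-c_\gamma(x)=t\,\theta^{*\prime}x$.

**Proposition 1** *Under Conditions 1 and 2, $\mathrm{vol}(\Gamma_t)\ge(1-t)^k\,\mathrm{vol}(\Gamma)$ for every $t\in(0,1)$. For each $k$ there is an example in which equality holds for all $t$.*

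Thus (1) holds with some $t>0$ for almost every $\gamma$. For these cutoffs all maximizers give the same rule almost surely, and parts (i) to (iii) of EL's Condition 5 hold. This statement concerns only the population, so it applies equally to serially dependent samples.

### 2.2 Cutoffs with fewer free coefficients

Now let $X$ be uniform on the hemisphere $\{x:\|x\|=1,\ x_1>0\}$, let $\Theta$ be the unit sphere, and let $b=1$. Dividing $X$ by $X_1$ shows that this is the linear rule with an intercept and $k-1$ jointly Cauchy covariates.

**Proposition 2** *Let $k\ge2$ and $m<k$, and let $\psi:\mathbb R^k\to\mathbb R^m$ be bounded and measurable. There exist $p(x)\in[1/4,3/4]$, distinct $\theta_+,\theta_-\in\Theta$ and constants $\rho,\zeta>0$ such that the following hold for every cutoff $c(x)=1/2-\gamma'\psi(x)$ with $\|\gamma\|\le\rho$.*

*(a) The maximizers of $S$ are exactly $\theta_+$ and $\theta_-$, and they give different rules.*

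*(b) $n^{1/2}[\max_\Theta S_n-S^*]$ converges in distribution to the maximum of two centered normal variables. This limit has a strictly positive mean.*

*(c) For each $n$ there are two conditional probabilities, within $n^{-1/2}$ of $p$ and not depending on $\gamma$, over which the average regret of any procedure is at least $\zeta n^{-1/2}$.*

Preferences that range over a continuum therefore do not by themselves make ties rare. With constant cutoffs, an intercept and one covariate already allow a tie to persist.

## 3 Regret of the MU Estimator

Let $R_n(\gamma)$ be the regret of the MU estimator under $c_\gamma$, and let $\bar R_n$ be its average when $\gamma$ is uniform on $\Gamma$. Put

$$\varphi=\min\Big\{\Big(\frac kn\Big)^{1/2},\ \Big(\frac kn\Big)^{\frac{1+r}{2+r}}\tau^{-\frac r{2+r}}\Big\}.$$

Throughout, $C$ denotes an absolute constant whose value may change.

**Proposition 3** *Suppose Conditions 1 and 2 hold and $n\ge k$.*

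*(a) For $\gamma\in\Gamma_t$,*

$$R_n(\gamma)\le C\,(k/n)^{\frac{1+r}{2+r}}(t\tau)^{-\frac r{2+r}}.$$

*In particular, $R_n(\gamma)=O(n^{-(1+r)/(2+r)})$ for almost every $\gamma\in\Gamma$.*

*(b) $\bar R_n\le C\varphi\,\min\{k^r,\ \log(en/k)\}^{1/(2+r)}$.*

No noise is added to the objective. Each decision maker maximizes her own sample utility and is compared with her own best rule. The exceptional set in (a) depends on the DGP, but the bound in (b) is uniform over DGPs.

A typical cutoff is only guaranteed to satisfy (1) with $t$ of order $1/k$, so averaging (a) loses a power of $k$. A separate argument replaces this loss by the logarithm in (b).

## 4 Lower Bounds

The lower bounds use two small, nearby sets of profitable applicants. Unprofitable applicants are placed so that any linear rule serving both sets must serve many of them too. The decision maker must then choose one set. Because the sets are close, no Lipschitz utility function favors either by much, so all decision makers face the same hard choice.

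Let $k\ge3$ and $J=\lfloor k/3\rfloor$. Each individual belongs to one of $J$ groups and has covariates $z\in[-1,1]^2$. The vector $X$ has $J$ blocks of length three, padded with zeros to length $k$. The block of the individual's group is $(1,z')'$, and the other blocks vanish. A linear rule thus selects a half plane for each group. When $k=3$ this is the ordinary model with an intercept and two covariates.

For $0<\rho\le1/100$, let $\mathcal U_\rho$ consist of all $(b,c)$ such that

- $1-\rho\le b\le1$ and $|c-1/2|\le\rho$;
- within each group, $b$ and $c$ are $\rho$-Lipschitz in $z$ for the maximum norm.

Take $\Gamma=[-\rho/3,\rho/3]^k$, and let $\Theta$ consist of the points of $\Gamma$ whose $J$ blocks all have maximum norm $\rho/3$. The family $b=1$, $c_\gamma=1/2-\gamma'x$ lies in $\mathcal U_\rho$.

**Proposition 4** *Let $n\ge k\ge3$, $r\in(0,1]$, $0<\rho\le1/100$ and $\tau=2^{-1/r}\rho/360$. In the model above there are $2^J$ DGPs, with a common law of $X$, such that:*

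*(a) each satisfies Conditions 1 and 2 with $b=1$ and $c_0=1/2$;*

*(b) for every $(b,c)\in\mathcal U_\rho$ and every procedure, the regret averaged over these DGPs is at least $\varphi/C$.*

The DGPs do not depend on the utility function. The bound therefore survives averaging over any distribution of decision makers on $\mathcal U_\rho$. In particular, Proposition 3(b) is optimal in $n$, $k$ and (small) $\tau$ jointly, up to its last factor.

These DGPs change with $n$. The next result shows that the almost everywhere rate in Proposition 3(a) cannot be improved by any prescribed factor even for a fixed DGP.

**Proposition 5** *Let $k=3$ and $r\in(0,1]$. Fix a positive sequence $e_n\to0$, a probability distribution $\Pi$ on $\mathcal U_{1/100}$ and a sequence of procedures. There is a DGP such that $P(|\theta'X|\le\delta)\le25\delta^r$ whenever $\|\theta\|_\infty=1$ and $\delta>0$, and*

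$$\limsup_{n\to\infty}\ \frac{R_n}{e_n\,n^{-(1+r)/(2+r)}}=\infty\quad\text{for $\Pi$-almost every utility function.}$$

We can now summarize the role of the number of preference parameters. Fix $k\ge3$, $r\in(0,1]$ and $M\ge80k$, and allow all rules with $\theta\neq0$. Let $\mathcal P$ contain every DGP with $X\in[-1,1]^k$ and $P(|\theta'X|\le\delta)\le M\delta^r$ for all $\|\theta\|_\infty=1$ and $\delta>0$.

Given a Lipschitz map $\psi:[-1,1]^k\to\mathbb R^m$, take $b=1$ and $c=1/2-\gamma'\psi$, with $\gamma$ uniform on $[-\rho,\rho]^m$. Define

$$\mathcal R_n=\inf_{\text{procedures}}\ \sup_{\mathcal P}\ E_\gamma R_n .$$

**Proposition 6** *For every sufficiently small $\rho>0$ the following hold, with constants that do not depend on $n$.*

*(a) If $m<k$, then $\mathcal R_n\asymp n^{-1/2}$.*

*(b) For every $m$ and $\psi$, $\mathcal R_n\gtrsim n^{-(1+r)/(2+r)}$.*

*(c) If $x_1,\dots,x_k$ are among the components of $\psi$, then $\mathcal R_n\asymp n^{-(1+r)/(2+r)}$, and the MU estimator attains this order.*

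## 5 Conclusion

For linear rules, ties are rare when the cutoff has a free coefficient on each covariate. In the worst case over DGPs, no smaller linear family of cutoffs has this property. With $k$ such coefficients, EL's $o_p(n^{-1/2})$ bound improves to $n^{-(1+r)/(2+r)}$ for almost every cutoff under arbitrary misspecification, and for $k\ge3$ the exponent is best possible.

The rates are proved for i.i.d. data, and the lower bounds cover procedures that choose a rule from the model. When $k$ grows with $n$, the upper and lower bounds differ by a factor of order at most $[\log(en/k)]^{1/(2+r)}$. We do not know whether this factor is needed.

## 6 Appendix: Proofs

We write $P_n$ for the empirical measure, $\kappa=r/(1+r)\le1/2$, and $d(\theta,\tilde\theta)=P[a_\theta(X)\ne a_{\tilde\theta}(X)]$. Also let $w=b(X)[Y+1-2c(X)]$, so that $|w|\le2$. All classes below are Borel parameterized, so their suprema are universally measurable. We use three standard facts.

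**(A)** Let $\mathcal A$ be a class of subsets of a set $Z$, with VC dimension at most $V\ge1$. Suppose $P(A)\le v$ for all $A\in\mathcal A$, and $\max\{v,P(Z)\}\le Q$. For a fixed $g$ with $|g|\le1$, put $W=\sup_{\mathcal A}|(P_n-P)g1_A|$ and $\ell=\log(eQ/v)$. Then

$$EW\le C\{(Vv\ell/n)^{1/2}+V\ell/n\},\qquad var(W)\le C(v+EW)/n.$$

See Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1) and Boucheron, Lugosi and Massart (2013, Chapter 11).

**(B)** The rules $a_\theta$ have VC dimension at most $k$. A subset that is $\epsilon$-separated in $d$, $0<\epsilon\le1$, has at most $e(k+1)(2e/\epsilon)^k$ elements (Haussler (1995)).

**(C)** The two error probabilities of any test between laws with Kullback–Leibler divergence $K$ sum to at least $1-(K/2)^{1/2}$. The divergence of Bernoulli($u$) from Bernoulli($v$) is at most $(u-v)^2/[v(1-v)]$.

**Lemma 1** *Under Conditions 1 and 2, $X$ is bounded, $\tau\le1$, and $S_\gamma(\theta)$ and $D(\theta,\tilde\theta)$ are jointly continuous in their arguments. With $\mu(\theta)=E[b(X)Xa_\theta(X)]$,*

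$$S_\gamma(\theta)=S_0(\theta)+2\gamma'\mu(\theta),\qquad\theta'[\mu(\theta)-\mu(\tilde\theta)]=2D(\theta,\tilde\theta),\tag{2}$$

$$d(\theta,\tilde\theta)\le2[D(\theta,\tilde\theta)/\tau]^\kappa.\tag{3}$$

**Proof** For $\gamma\in\Gamma$ we have $|\gamma'X|=|c_\gamma(X)-c_0(X)|<1$. Since $\Gamma$ has interior points, $X$ is bounded. Taking $\delta=1$ in Condition 2 gives $\tau\le1$. Continuity follows by dominated convergence, because $P(\theta'X=0)=0$ on $\Theta$.

The first identity in (2) is immediate, and the second uses $\theta'x\,a_\theta(x)=|\theta'x|$. Splitting according to whether $b(X)|\theta'X|\le u$ gives $d\le(u/\tau)^r+D/u$ for all $u>0$. Take $u=\tau(D/\tau)^{1/(1+r)}$, or let $u\downarrow0$ if $D=0$. ∎

**Proof (Proposition 1)** By (2),

$$S_{\gamma+t\theta}(\theta)-S_{\gamma+t\theta}(\tilde\theta)=S_\gamma(\theta)-S_\gamma(\tilde\theta)+4tD(\theta,\tilde\theta).\tag{4}$$

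Let $\theta_1,\theta_2,\dots$ be dense in $\Theta$, and fix $N$. Partition $(1-t)\Gamma$ into Borel sets $H_1,\dots,H_N$, where $\gamma\in H_i$ if $i$ is the smallest index maximizing $S_\gamma(\theta_j)$ over $j\le N$.

Since $D\ge0$, (4) shows that $i$ is still the smallest maximizing index at every point of $H_i+t\theta_i$. These translates are therefore disjoint. They lie in $\Gamma$ by convexity, and their total volume is $(1-t)^k\mathrm{vol}(\Gamma)$.

Let $E_N$ be the set of $\gamma\in\Gamma$ for which some $\theta^*\in\Theta$ satisfies the inequality in (1) at $\theta=\theta_1,\dots,\theta_N$. By (4), $E_N$ contains all the translates. The sets $E_N$ decrease with $N$. By compactness and continuity they are closed, and their intersection is $\Gamma_t$. This proves the bound.

For equality, let $X$ be uniform on the $k$ coordinate vectors, with $b=1$ and $p=c_0=1/2$. Let $\Gamma=[-1/4,1/4]^k$ and let $\Theta$ be its set of vertices. Then $S_\gamma(\theta)=(2/k)\sum_j\gamma_j\,sign(\theta_j)$, and (1) holds for some $\theta^*$ exactly when $|\gamma_j|\ge t/4$ for all $j$. ∎

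**Proof (Proposition 2)** The map $\nu(\theta)=E[\psi(X)a_\theta(X)]$ is continuous from the $(k-1)$-dimensional sphere into $\mathbb R^m\subset\mathbb R^{k-1}$. Suppose it were injective on every open hemisphere. By invariance of domain its image would be open in $\mathbb R^{k-1}$ as well as compact and nonempty, which is impossible. Hence there are $\theta_+,\theta_-$ with $\nu(\theta_+)=\nu(\theta_-)$ whose angle $2\alpha$ lies in $(0,\pi)$.

Write $a_\pm=a_{\theta_\pm}$, and set

$$f(x)=a_+(x)+a_-(x)-\tfrac14(\theta_++\theta_-)'x,\qquad p=\tfrac12+\tfrac1{10}f.$$

Then $p\in[1/4,3/4]$ and $S(\theta)=\frac15E[fa_\theta]+2\gamma'\nu(\theta)$.

Part (a). Let $\phi_\pm$ be the angle between $\theta$ and $\theta_\pm$. An even function has the same mean on the hemisphere as on the sphere. Therefore $E[a_\pm a_\theta]=1-2\phi_\pm/\pi$ and $E[Xa_\theta]=\lambda\theta$, for a constant $\lambda\in(0,1)$.

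Put $s=(\phi_++\phi_-)/2$ and $u=|\phi_+-\phi_-|/2$. The triangle inequality gives $u\le\alpha\le s$, and

$$E[fa_\theta]=\Psi(s,u):=2-\frac4\pi s-\frac\lambda2\cos s\cos u .$$

Both $\theta_+$ and $\theta_-$ correspond to $s=u=\alpha$. Since $\partial\Psi/\partial s\le-3/4$ and the cosine is concave on $[0,\alpha]$,

$$\Psi(\alpha,\alpha)-\Psi(s,u)\ge\frac34(s-\alpha)+\frac{\lambda\cos\alpha\,(1-\cos\alpha)}{2\alpha}(\alpha-u).$$

This is at least a positive constant times $s-u=\min(\phi_+,\phi_-)$. On the other hand, $\nu(\theta_+)=\nu(\theta_-)$ implies

$$\|\nu(\theta)-\nu(\theta_+)\|\le(2/\pi)\sup\|\psi\|\,\min(\phi_+,\phi_-).$$

So for small $\rho$ and all $\|\gamma\|\le\rho$, we have $S(\theta_+)=S(\theta_-)>S(\theta)$ for every other $\theta$. We also take $\rho$ small enough that $c\in[1/4,3/4]$.

Part (b). Let $\mathbb G_n=n^{1/2}(S_n-S)$, and let $\hat\theta_n$ maximize $S_n$. Then

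$$\max_\pm\mathbb G_n(\theta_\pm)\le n^{1/2}[\max_\Theta S_n-S^*]\le\mathbb G_n(\hat\theta_n).$$

The class $\{wa_\theta\}$ is Donsker, so by (a) the distance from $\hat\theta_n$ to $\{\theta_+,\theta_-\}$ is $o_p(1)$. By stochastic equicontinuity, the right side exceeds the left by $o_p(1)$. The pair $\mathbb G_n(\theta_\pm)$ has a centered normal limit whose difference has variance $E[w^2(a_+-a_-)^2]>0$. Its maximum therefore has positive mean.

Part (c). Let $\epsilon=n^{-1/2}/20$ and $p_\omega=p+\omega\epsilon(a_+-a_-)\in[0.15,0.85]$ for $\omega=\pm1$. The divergence between the two sample laws is at most $16n\epsilon^2/0.1275<1/2$. By (C), any test has average error probability at least $1/4$.

Replacing $p$ by $p_\omega$ adds $(4\omega\epsilon/\pi)(\phi_--\phi_+)$ to $S(\theta)$. This equals $8\epsilon\alpha/\pi$ at $\theta_\omega$, and it is nonpositive when $\theta$ is at least as close to $\theta_{-\omega}$ as to $\theta_\omega$. Test by choosing whichever of $\theta_\pm$ is nearer to $\hat\theta_n$. An error costs at least $8\epsilon\alpha/\pi$, so the average regret is at least $2\epsilon\alpha/\pi$. ∎

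**Proof (Proposition 3)** Part (a). Take $\theta^*$ from (1). Write $\sigma=t\tau\le1$, $G(\theta)=S_\gamma(\theta^*)-S_\gamma(\theta)$ and $A_\theta=\{a_\theta\ne a_{\theta^*}\}$. Let

$$y_0=(k\sigma^{-\kappa}/n)^{1/(2-\kappa)},$$

which is the claimed bound without its constant. For $y\ge y_0$ define $q=(y/\sigma)^\kappa$ and

$$W_y=\sup_{G(\theta)\le y}|(S_n-S_\gamma)(\theta)-(S_n-S_\gamma)(\theta^*)|=2\sup_{G(\theta)\le y}|(P_n-P)\,wa_{\theta^*}1_{A_\theta}|.$$

Note that $q\ge[k/(n\sigma^2)]^{r/(2+r)}\ge(k/n)^{1/3}$. We claim that

$$EW_y^2\le Ckq/n.\tag{5}$$

For $q\ge1$ this follows from (A) with $v=Q=1$.

For $q<1$, let $N$ be the least integer with $2^Nq\ge1$. Put $u=\tau q^{1/r}$, so that $y=tuq$, and put $T=b(X)|\theta^{*\prime}X|$. Partition the sample space into

$$Z_0=\{T\le u\},\qquad Z_j=\{2^{j-1}u<T\le2^ju\}\ \ (1\le j<N),\qquad Z_N=\{T>2^{N-1}u\}.$$

By Condition 2 and the choice of $N$, $P(Z_j)\le2^jq$ for all $j$. If $G(\theta)\le y$, then (1) gives $E[T1_{A_\theta}]\le uq/4$. Hence $P(A_\theta\cap Z_j)\le2^{-j}q$ for all $j$, and $P(A_\theta)\le2q$.

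The sets $A_\theta\cap Z_j$ have VC dimension at most $k$. Applying (A) on each $Z_j$,

$$EW_y\le C\sum_{j=0}^N\Big\{\Big(\frac{kq\,2^{-j}(1+j)}n\Big)^{1/2}+\frac{k(1+j)}n\Big\}\le C(kq/n)^{1/2}(1+qN^2).$$

The last step uses $k/n\le q^3$. Since $qN^2\le C$, we obtain $EW_y\le C(kq/n)^{1/2}\le Cq$. The variance bound in (A) now gives (5).

On the event $y<G(\hat\theta_n)\le2y$, optimality of $\hat\theta_n$ gives $G(\hat\theta_n)\le W_{2y}$, and hence $G(\hat\theta_n)\le W_{2y}^2/y$. Summing over $y=2^ly_0$,

$$R_n(\gamma)\le y_0+C\frac{k\sigma^{-\kappa}}n\sum_{l\ge0}(2^ly_0)^{\kappa-1}\le Cy_0 .$$

The almost everywhere statement follows from Proposition 1.

Part (b). By (A), $R_n(\gamma)\le2E\sup_\Theta|S_n-S_\gamma|\le C(k/n)^{1/2}$. It remains to prove the bound with $\varphi$ replaced by the second term in its definition.

Let $t(\gamma)=\sup\{t:\gamma\in\Gamma_t\}$. By Proposition 1, the event $t(\gamma)<t$ has probability at most $kt$. With $h=r/(2+r)\le1/3$,

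$$E_\gamma\,t(\gamma)^{-h}\le\int_0^\infty\min\{1,ky^{-1/h}\}\,dy=\frac{k^h}{1-h}.$$

Averaging (a) thus gives the factor $k^{r/(2+r)}$. We obtain the factor $L^{1/(2+r)}$, where $L=\log(en/k)$, in four steps.

*Step 1: noise that does not depend on $\gamma$.* Let $\theta^*$ maximize $S_\gamma$, with value $S_\gamma^*$. Since $S_n(\hat\theta_n)\ge S_n(\theta^*)$,

$$S_\gamma^*-S_\gamma(\hat\theta_n)\le[S_\gamma+2(S_n-S_\gamma)](\hat\theta_n)-S_\gamma^*-2(S_n-S_\gamma)(\theta^*).$$

The last term has mean zero. Symmetrization with independent random signs $\varepsilon_i$ gives

$$R_n(\gamma)\le E\sup_\Theta\Big[S_\gamma(\theta)+\frac4n\sum_{i=1}^n\varepsilon_iw_ia_\theta(X_i)\Big]-S_\gamma^*.$$

Given the data, the expectation over the signs is convex and even in each $w_i$. Replacing every $w_i$ by $2$ can therefore only increase it.

*Step 2: a finite set of rules.* Let $\mathcal N$ be a maximal $(k/n)$-separated subset of $(\Theta,d)$. It does not depend on $\gamma$, and $\log|\mathcal N|\le CkL$ by (B).

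By Sauer's lemma the sets $\{a_\theta\ne a_{\tilde\theta}\}$ have VC dimension at most $10k$. So (A) gives

$$E\sup_{d(\theta,\tilde\theta)\le k/n}P_n(a_\theta\ne a_{\tilde\theta})\le CkL/n.$$

Also $|S_\gamma(\theta)-S_\gamma(\tilde\theta)|\le4d(\theta,\tilde\theta)$. Restricting the supremum in Step 1 to $\mathcal N$ therefore costs at most $CkL/n$.

*Step 3: one observation at a time.* For $0<\beta\le Cn$ define

$$F_i=\frac1\beta\log\sum_{\theta\in\mathcal N}\exp\Big\{\beta\Big[S_\gamma(\theta)+\frac8n\sum_{l\le i}\varepsilon_la_\theta(X_l)\Big]\Big\}.$$

Then $F_n$ dominates the maximum over $\mathcal N$, while $F_0\le S_\gamma^*+CkL/\beta$.

Let $\langle\cdot\rangle_i$ denote expectation over independent draws $\theta,\tilde\theta$ from $\mathcal N$, with probabilities proportional to the summands in $F_i$. Put $\eta=8\beta/n$. For every $x$,

$$\langle e^{\eta a_\theta(x)}\rangle_i\,\langle e^{-\eta a_\theta(x)}\rangle_i=1+(\cosh2\eta-1)\,\langle1\{a_\theta(x)\ne a_{\tilde\theta}(x)\}\rangle_i .$$

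The average of $F_{i+1}-F_i$ over $\varepsilon_{i+1}$ is $1/(2\beta)$ times the logarithm of this expression at $x=X_{i+1}$. Since $X_{i+1}$ is independent of the weights,

$$E(F_{i+1}-F_i)\le C\beta n^{-2}\,E\langle d(\theta,\tilde\theta)\rangle_i .\tag{6}$$

*Step 4: averaging over $\gamma$.* Fix the data and the signs. The mean $\bar\theta(\gamma)=\langle\theta\rangle_i$ is a smooth function of $\gamma$ with values in $\Gamma$. By (2),

$$\mathrm{div}\,\bar\theta(\gamma)=2\beta\,\langle\theta'[\mu(\theta)-\mu(\tilde\theta)]\rangle_i=4\beta\,\langle D(\theta,\tilde\theta)\rangle_i .$$

At a boundary point $\gamma$ with outer normal $\mathbf n$, convexity gives $\bar\theta(\gamma)'\mathbf n\le\gamma'\mathbf n$. The divergence theorem then yields

$$\int_\Gamma\mathrm{div}\,\bar\theta\le\int_{\partial\Gamma}\gamma'\mathbf n=k\,\mathrm{vol}(\Gamma).$$

Thus $E_\gamma\langle D\rangle_i\le k/(4\beta)$. By (3) and Jensen's inequality, $E_\gamma\langle d\rangle_i\le2[k/(\beta\tau)]^\kappa$.

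Sum (6) over $i$ and write $\beta=k/y$. The four steps give

$$\bar R_n\le C\{kL/n+Ly+(k/n)\,y^{\kappa-1}\tau^{-\kappa}\}.$$

Choose $y=[k/(nL\tau^\kappa)]^{1/(2-\kappa)}$, which is at least $[k/(nL)]^{2/3}$. Then $\beta/n\le(k/n)^{1/3}L^{2/3}\le C$, as Step 3 requires. The same inequality gives $kL/n\le CLy$. The other two terms both equal

$$L^{\frac1{2+r}}(k/n)^{\frac{1+r}{2+r}}\tau^{-\frac r{2+r}}.\qquad∎$$

For the lower bounds, the *standard configuration* consists of the four squares

$$G_\pm=(\pm8,-5)+[-1,1]^2,\qquad B_\pm=(0,-5\pm2)+[-1,1]^2 .$$

The function $\pm z_1+z_2$ is strictly positive on $G_\pm$. It is strictly negative on the other three squares, and on the *background square* $F=[-1/4,1/4]\times[-1,-1/2]$.

A *copy* is the image of the standard configuration under an invertible linear map, and we keep the same names for its parts. A *half plane* is any set $\{z:\theta_1+\theta_2z_1+\theta_3z_2>0\}$. Up to an additive constant, the rule that accepts a half plane $H$ has $S=4E[g1_H]$, where $g=b(p-c)$. This is a sum of contributions from the disjoint parts of the support.

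**Lemma 2** *Let $(b,c)\in\mathcal U_\rho$, $0<\Delta\le1/50$ and $\omega\in\{-1,1\}$. Let a copy in $[-1,1]^2$ have maximum norm diameter at most $\Delta/(2\rho)$ and carry mass $q$, spread uniformly. Set $p=0$ on $B_\pm$ and $p=3/4\pm\omega\Delta$ on $G_\pm$.*

*(a) The contribution of the copy to $S$ is maximized by any half plane that contains $G_\omega$ and misses the other three parts.*

*(b) Put $\hat\omega(H)=1$ if $H$ meets $G_+$, and $\hat\omega(H)=-1$ otherwise. If $\hat\omega(H)\ne\omega$, the contribution falls short of its maximum by at least $q\Delta$.*

**Proof** We have $0<g\le0.28$ on $G_\pm$ and $g\le-0.48$ on $B_\pm$. Let $\bar g_\pm$ be the mean of $g$ on $G_\pm$. The two sets are translates. For corresponding points $z\in G_\omega$ and $\tilde z\in G_{-\omega}$,

$$g(z)-g(\tilde z)=b(z)[2\Delta-c(z)+c(\tilde z)]+[b(z)-b(\tilde z)][p(\tilde z)-c(\tilde z)].$$

This is at least $0.99(1.5\Delta)-0.28(0.5\Delta)\ge\Delta$, so $\bar g_\omega-\bar g_{-\omega}\ge\Delta$. The half plane in (a) contributes $q\bar g_\omega$. Any half plane $H$ falls under one of three cases.

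If $H$ misses $G_\omega$, it contributes at most $q\bar g_{-\omega}\le q(\bar g_\omega-\Delta)$.

If $H$ meets $G_\omega$ and misses $G_{-\omega}$, it contributes at most $q\bar g_\omega$, and $\hat\omega(H)=\omega$.

If $H$ meets both, work in the coordinates of the standard configuration. Then $H$ contains a segment that lies in the strip $-6\le z_2\le-4$ and spans $-1\le z_1\le1$. It also contains either all points vertically above this segment or all points vertically below it. Hence it contains $B_+$ or $B_-$, and it contributes at most $q(\bar g_\omega+0.28-0.48)\le q(\bar g_\omega-\Delta)$. ∎

**Lemma 3** *Let $X=(1,z',\xi')'\in\mathbb R^k$. Let $z$ be uniform on an axis parallel square of side $l$ in $[-1,1]^2$, and let $\xi$ be independent of $z$ and uniform on $[-1,1]^{k-3}$. If $\|\theta\|_\infty=1$ and $r\in(0,1]$, then $P(|\theta'X|\le\delta)\le(4k\delta/l)^r$.*

**Proof** If every slope coefficient is at most $1/(2k)$ in absolute value, then $|\theta'X|\ge1/2$. Otherwise, condition on all coordinates except one whose coefficient is larger. In either case the probability is at most $\min\{1,4k\delta/l\}$. ∎

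**Proof (Proposition 4)** Put

$$q=\min\Big\{1,\Big(\frac J{10^4n\rho^2}\Big)^{r/(2+r)}\Big\},\qquad\Delta=\frac1{50}\Big(\frac J{nq}\Big)^{1/2}.$$

Then $2\rho q^{1/r}\le\Delta$, with equality if $q<1$. In both cases $\Delta\le1/50$.

Let the groups be equally likely. Within each group, spread mass $q$ on the standard configuration scaled by $q^{1/r}/20$, and mass $1-q$ on $F$, where $p=0$. The scaled configuration misses $F$ and has diameter at most $q^{1/r}$. For $\omega\in\{-1,1\}^J$, define $p$ on the configuration of group $j$ as in Lemma 2, with sign $\omega_j$.

Part (a). Apply Lemma 3 in dimension three to each square. A block of maximum norm one gives probability at most $(120\delta)^r+(24\delta)^r\le2(120\delta)^r$. Rescaling the blocks to norm $\rho/3$ gives Condition 2 with the stated $\tau$. Condition 1 holds because $|\gamma'X|\le\rho$.

Part (b). In group $j$, the half plane $\{\omega_jz_1+z_2>0\}$ maximizes the contributions of the configuration and of $F$ simultaneously. Let $\hat\omega_j$ be computed from the half plane that the procedure selects for group $j$. By Lemma 2,

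$$R_n\ge\frac{q\Delta}J\sum_{j=1}^JP_\omega(\hat\omega_j\ne\omega_j).$$

If two sign vectors differ only in coordinate $j$, the divergence between their sample laws is at most $n\cdot\frac q{2J}\cdot25\Delta^2=1/200$. By (C), each error probability averages at least $1/4$ over $\omega$. The average regret is therefore at least $q\Delta/4=(qJ/n)^{1/2}/200$. Since $J\ge k/5$ and $\rho^{r/(2+r)}\le C\tau^{r/(2+r)}$, this is at least $\varphi/C$. ∎

**Proof (Proposition 5)** We construct a DGP for each $\omega\in\{-1,1\}^{\mathbb N}$ from copies that shrink to the origin.

*Shapes.* Let $O_0$ be the nonempty open cone of vectors $v$ with $v'z<0$ on $F$. Suppose a nonempty open cone $O_{j-1}$ has been defined as a function of $\omega_1,\dots,\omega_{j-1}$. Choose linearly independent $v_+,v_-\in O_{j-1}$, and define the matrix $A_j$ by $v_\pm'A_jz=\pm z_1+z_2$. After rescaling $v_+$ and $v_-$ by a common positive factor, we may assume that $A_j$ maps the standard configuration into $[-1/2,1/2]^2$.

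Copy $j$ is the image of the standard configuration under $s_jA_j$, with $s_j\in(0,1]$ chosen below. Let $O_j$ consist of those $v\in O_{j-1}$ for which $v'z>0$ on the part $G_{\omega_j}$ of copy $j$, and $v'z<0$ on its other three parts. This open cone contains $v_{\omega_j}$ and does not depend on $s_j$.

*Scales.* There are finitely many possible matrices $A_j$. Hence there is $K_j\ge1$, not depending on $\omega$ or $s_j$, such that

$$P(|\theta'X|\le\delta)\le K_j\delta/s_j$$

when $z$ is uniform on copy $j$ and $\|\theta\|_\infty=1$. Indeed, either both slopes are at most $1/2$ in absolute value and $|\theta'X|\ge1/2$, or $\theta'X$ has a density bounded by a multiple of $1/s_j$. Set

$$\alpha_j=2^{-j-1}K_j^{-r},\qquad q_j=\alpha_js_j^r,\qquad\Delta_j=s_j/50,\qquad n_j=\lceil1/(q_js_j^2)\rceil,\qquad n_0=1.$$

Then $q_j\Delta_j\ge(\alpha_j/50)\,n_j^{-(1+r)/(2+r)}$. Choose the $s_j$ successively, not depending on $\omega$, so small that copy $j$ misses $F$ and all earlier copies, and

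$$n_j>n_{j-1},\qquad e_{n_j}\le\alpha_j/j,\qquad q_j\le2^{-j}/(10\,n_{j-1}).$$

Give copy $j$ mass $q_j$ and the conditional probability of Lemma 2 with parameters $(\omega_j,\Delta_j)$. Spread the remaining mass on $F$, with $p=0$. Then

$$P(|\theta'X|\le\delta)\le\sum_j2^{-j-1}\delta^r+(24\delta)^r\le25\delta^r.$$

*Regret.* Any $v\in O_l$ gives a half plane that maximizes the contributions of $F$ and of the first $l$ copies simultaneously. Letting $l\to\infty$ shows that $S^*$ is obtained by summing all the separate maxima. By Lemma 2, the regret at sample size $n_j$ is therefore at least $q_j\Delta_jP_\omega(\hat\omega_j\ne\omega_j)$.

Fix a utility function and $\omega_1,\dots,\omega_{j-1}$. Moving the mass of all copies after the $j$th to $F$ changes the law of $n_j$ observations by at most $n_j\sum_{l>j}q_l\le1/20$ in total variation. After this change, the divergence between the two sample laws for $\omega_j=\pm1$ is at most $n_j(q_j/2)25\Delta_j^2\le1/100$.

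By (C), one of the two signs has error probability at least $0.45$ under the modified law. Designate one such sign as unfavorable. If $\omega_j$ is unfavorable, then whatever the later signs are, the true error probability is at least $0.4$, and

$$R_{n_j}\ge0.4\,q_j\Delta_j\ge(j/125)\,e_{n_j}n_j^{-(1+r)/(2+r)}.$$

Finally, draw the $\omega_j$ as independent fair signs. For each utility function, $\omega_j$ is unfavorable with conditional probability $1/2$ given the earlier signs. Almost surely this happens infinitely often. By Fubini's theorem, there is a fixed $\omega$ for which it happens infinitely often for $\Pi$-almost every utility function. ∎

**Proof (Proposition 6)** Part (a). The hemisphere design satisfies $P(|\theta'X|\le\delta)\le k^{1/2}\delta$ when $\|\theta\|_\infty=1$. The two DGPs of Proposition 2(c) therefore belong to $\mathcal P$, and averaging that bound over $\gamma$ gives the lower bound. The upper bound follows from (A).

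Part (b). Take the two DGPs of Proposition 4 with $J=1$ and the class $\mathcal U_{1/100}$. Append covariates $\xi$ that are uniform on $[-1,1]^{k-3}$ and independent of $(Y,z)$. By Lemma 3, $P(|\theta'X|\le\delta)\le2(40k\delta)^r$, so both DGPs belong to $\mathcal P$.

For small $\rho$, every cutoff in the family, restricted to a fixed value of $\xi$, gives a member of $\mathcal U_{1/100}$. Every linear rule restricts to a half plane, and $\{\omega z_1+z_2>0\}$ is optimal for every $\xi$. The regret is thus the average over $\xi$ of the regrets in these planar problems. The sampled values of $\xi$ act only as independent randomization, so Proposition 4(b) applies to each planar problem. Now average over $\xi$ and $\gamma$.

Part (c). Condition on the coefficients of the other components of $\psi$, and absorb those terms into $c_0$. Conditions 1 and 2 hold with $\Gamma=[-\rho,\rho]^k$, $\Theta=\partial\Gamma$ and $\tau=\rho M^{-1/r}$. Proposition 3(b) gives an upper bound of the same order as the lower bound in (b). ∎
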